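# Viscosity implicit-type proximal point algorithms in Hadamard spaces without uniform asymptotic regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm of Chang, Yao, Wen and Wang for finding a common solution of a monotone inclusion and a fixed point problem for an asymptotically nonexpansive mapping $T$ in a Hadamard space. We assume that a solution exists, that the operator satisfies the range condition, and that the viscosity weights satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\limsup(k_n-1)/\alpha_n<1-\gamma$. Here $k_n$ is a Lipschitz constant of $T^n$ and $\gamma$ is the contraction coefficient. If the implicit weights $\beta_n$ stay away from $0$ and $1$, we prove strong convergence with no further hypothesis. For arbitrary $\beta_n\in[0,1]$, we prove it under pointwise asymptotic regularity and a variation condition that every monotone sequence $\{\alpha_n\}$ satisfies. The latter result rests on a new demiclosedness principle. Examples show that the constant $1-\gamma$ is optimal and that the variation condition cannot be omitted.

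**MSC:** 47H09; 47J25; 47H05; 65K05

**Keywords:** Hadamard space; Viscosity implicit rule; Proximal point algorithm; Asymptotic regularity; Demiclosedness principle

## 1 Introduction

Convex minimization problems and variational inequalities can be written as an inclusion

$$0\in Ax \tag{1.1}$$

with a monotone operator $A$. The proximal point algorithm of Martinet [1] and Rockafellar [2] solves (1.1) by iterating the resolvent $J_\lambda$ of $A$. It was carried over to Hadamard spaces by Bačák [3] for convex functions and by Khatibzadeh and Ranjbar [4] for monotone operators. Strong convergence can be forced by adding a contraction $f$, as in Moudafi's viscosity method [5] and its implicit midpoint version [6].

For an asymptotically nonexpansive mapping $T$ [7], such methods use the power $T^n$ at step $n$. One must then pass from information about $T^n$ to information about $T$. In 1991, Schu [8] did this by assuming uniform asymptotic regularity; see also Lim and Xu [9]. Viscosity schemes in CAT(0) spaces were later studied in [10–12].

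In 2018, Chang, Yao, Wen and Wang [13] considered the following algorithm in a Hadamard space:

$$\begin{cases}y_n=J_\lambda x_n,\\ x_{n+1}=\alpha_nf(y_n)\oplus(1-\alpha_n)T^n\big(\beta_ny_n\oplus(1-\beta_n)y_{n+1}\big).\end{cases}\tag{1.2}$$

Their Theorem 3.1 asserts strong convergence to a point of $\operatorname{Fix}(T)\cap A^{-1}(0)$ for $\alpha_n,\beta_n\in(0,1)$ under five conditions:

- (i) $\alpha_n\to0$;
- (ii) $\sum\alpha_n=\infty$;
- (iii) $(k_n-1)/\alpha_n\to0$;
- (iv) $|\alpha_n-\alpha_{n-1}|/\alpha_n^2\to0$;
- (v) $T$ is uniformly asymptotically regular.

Condition (iv) excludes the usual choice $\alpha_n=1/(n+1)$. The formula given for (v) in [13] is pointwise, but it is applied at moving points in (3.15) of that paper, so the argument needs uniformity on bounded sets.

In 2020, Aibinu, Thakur and Moyo [14] treated an implicit midpoint rule in Banach spaces under (i)–(iii). They assume in addition that the iterates satisfy $\|x_n-T^nx_n\|\to0$. For explicit schemes with an extra Mann averaging step, asymptotic regularity is known to be unnecessary [15, 16].

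The aim of this paper is to determine how much of (iii)–(v) algorithm (1.2) needs. Keeping (i) and (ii), we obtain the following.

1. Condition (iii) can be replaced throughout by $\limsup(k_n-1)/\alpha_n<1-\gamma$, and this constant is optimal.
2. Both (iv) and (v) can be deleted if $\alpha_n=o(\beta_n\min\{1-\beta_n,1-\beta_{n+1}\})$. This covers the midpoint rule. When $\limsup\beta_n<1$, we find exactly which parameters give convergence for all data.
3. For arbitrary $\beta_n\in[0,1]$, pointwise asymptotic regularity suffices, with (iv) replaced by the weaker condition
$$\sum_{n=1}^\infty\big(\alpha_{n+1}-(1+\varepsilon)\alpha_n\big)^+<\infty\quad\text{for every }\varepsilon>0.\tag{R}$$
4. Condition (R) can be deleted from item 3 if $\limsup\beta_n<1$, or if the asymptotic regularity is uniform on bounded sets. It cannot be deleted in general.

Condition (R) holds under (iv), for monotone sequences, under Wittmann's condition $\sum|\alpha_{n+1}-\alpha_n|<\infty$ [17], and under Xu's condition $\alpha_{n+1}/\alpha_n\to1$ [18]. Thus our theorem contains that of [13] under either reading of (v).

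The main new tool is Theorem 2.7, which needs no uniformity in the asymptotic regularity. To our knowledge it is new even in Hilbert spaces. Several other ingredients are borrowed. The comparison of two consecutive powers of $T$ comes from Schu [15]. Arguing at indices where the error fails to decrease is in the spirit of Maingé [19]. Banach limits were used for Halpern's iteration by Shioji and Takahashi [20] and by Saejung [21].

## 2 Preliminaries and Hadamard spaces

Let $(X,d)$ be a Hadamard space, that is, a complete CAT(0) space. We write $(1-t)x\oplus ty$ for the point of the segment $[x,y]$ at distance $td(x,y)$ from $x$. The following inequalities are standard [22, Chapter II.2]:

$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y),\tag{2.1}$$

$$d\big((1-t)x\oplus ty,(1-t)x'\oplus ty'\big)\le(1-t)d(x,x')+td(y,y').\tag{2.2}$$

The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive and is constant on $[P_Cx,x]$. The point $P_Cx\in C$ is characterized by

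$$d^2(x,y)\ge d^2(x,P_Cx)+d^2(P_Cx,y),\quad\forall y\in C.\tag{2.3}$$

The quasilinearization of Berg and Nikolaev [23] is

$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big).$$

It is additive under concatenation of vectors, and $|\langle\overrightarrow{ab},\overrightarrow{xy}\rangle|\le d(a,b)d(x,y)$.

Let $X^*$ be the dual space of [24]. An operator $A:X\to2^{X^*}$ is *monotone* if $\langle x^*-y^*,\overrightarrow{yx}\rangle\ge0$ whenever $x^*\in Ax$ and $y^*\in Ay$. Its resolvent is $J_\lambda x=\{z:[\frac1\lambda\overrightarrow{zx}]\in Az\}$. The *range condition* means that $J_\lambda x\neq\emptyset$ for all $x\in X$ and $\lambda>0$.

**Lemma 2.1** ([4]). *If $A$ is monotone and satisfies the range condition, then $J=J_\lambda$ is single-valued and firmly nonexpansive, and $\operatorname{Fix}(J)=A^{-1}(0)$. In particular, $J$ is nonexpansive and*

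$$d^2(Jx,q)+d^2(x,Jx)\le d^2(x,q),\quad\forall x\in X,\ q\in A^{-1}(0).\tag{2.4}$$

**Definition 2.2.** A mapping $T:X\to X$ is

1. *asymptotically nonexpansive* if $T^n$ is $k_n$-Lipschitz for every $n$, where $1\le k_n\to1$;
2. *asymptotically regular* if $d(T^nx,T^{n+1}x)\to0$ for each $x\in X$;
3. *uniformly asymptotically regular on bounded sets* if the convergence in 2 is uniform on each bounded set.

For the rest of this section, $T$ is asymptotically nonexpansive, $J$ is as in Lemma 2.1, $F=\operatorname{Fix}(T)$, and $\Gamma=F\cap A^{-1}(0)\ne\emptyset$.

All ultrafilters below are free ultrafilters on $\mathbb N$. The ultrapower $\widehat X$ along $\mathcal U$ consists of the classes $[w_n]$ of bounded sequences, with distance $\lim_{\mathcal U}d(w_n,w'_n)$. It is a Hadamard space [22, I.5.53 and II.3.10], and its segments are computed termwise. It contains $X$ as a closed convex subset. Put

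$$\pi=P_X:\widehat X\to X,\qquad \widehat T[w_n]=[Tw_n],\qquad \widehat F=\operatorname{Fix}(\widehat T).$$

Then $\widehat T$ is asymptotically nonexpansive with the same constants. The point $\pi[w_n]$ is the asymptotic center of $\{w_n\}$ along $\mathcal U$.

The next lemma collects known facts; part (3) is the usual demiclosedness principle (compare [25]).

**Lemma 2.3.**

1. *If $S:X\to X$ is $k$-Lipschitz, then*
$$d^2\big(S((1-t)x\oplus ty),(1-t)Sx\oplus tSy\big)\le t(1-t)\big(k^2d^2(x,y)-d^2(Sx,Sy)\big).\tag{2.5}$$
2. *$F$ and $\widehat F$ are closed and convex.*
3. *$\pi(\widehat F)\subset F$, and $P_{\widehat F}x=P_Fx$ for $x\in X$.*
4. *If $\{a_j\}$ and $\{a'_j\}$ are bounded approximate fixed point sequences of $T$, that is, $d(a_j,Ta_j)\to0$ and $d(a'_j,Ta'_j)\to0$, then so is $\{(1-t)a_j\oplus ta'_j\}$.*

*Proof.* (1) Apply (2.1) to $Sx$, $Sy$ and $z=S((1-t)x\oplus ty)$.

(2) If $m$ lies on a segment joining two fixed points, then (2.5) gives $T^jm\to m$. Hence $Tm=m$ by continuity. The same argument applies to $\widehat T$.

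(3) Let $a\in\widehat F$ and $w=\pi a$. By (2.3),
$$d^2(T^jw,w)\le d^2(T^jw,a)-d^2(w,a)\le(k_j^2-1)d^2(w,a)\to0,$$
so $w\in F$. For $x\in X$ it follows that $d(x,a)\ge d(x,\pi a)\ge d(x,P_Fx)$.

(4) Apply (2) along every ultrafilter. ∎

The lemma also applies to $J$, and to $\widehat T$ on $\widehat X$. We next show that (2.3) becomes an equality at small scales.

**Lemma 2.4.** *Let $C$ be a closed convex subset of a Hadamard space, let $q\in C$, and let $x$ be any point. Put $x_t=(1-t)q\oplus tx$ and $a_t=P_Cx_t$. Then*

$$\lim_{t\downarrow0}\frac{d^2(x_t,a_t)+d^2(a_t,q)}{t^2}=d^2(x,q).$$

*Proof.* By (2.3), the quotient is at most $D^2$, where $D=d(x,q)$. Let $\psi(t)=d(x_t,C)$ and $\sigma\in(0,1)$. Since $x_{\sigma t}=(1-\sigma)q\oplus\sigma x_t$, (2.2) gives $\psi(\sigma t)\le\sigma\psi(t)$. Hence $\ell=\lim_{t\downarrow0}\psi(t)/t$ exists. By (2.1),

$$\psi^2(\sigma t)\le d^2(x_{\sigma t},a_t)\le(1-\sigma)d^2(q,a_t)+\sigma\psi^2(t)-\sigma(1-\sigma)t^2D^2.$$

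Dividing by $t^2$ and letting $t\downarrow0$, we obtain
$$\liminf_{t\downarrow0}\frac{d^2(q,a_t)}{t^2}\ge\sigma(D^2-\ell^2).$$
Now let $\sigma\uparrow1$. ∎

For $q\in F$ and $t\in[0,1]$, write $h_{q,t}(x)=(1-t)q\oplus tx$. This mapping is nonexpansive.

**Definition 2.5.** A family $\mathcal C$ of bounded sequences in $X$ is *$\mathcal U$-admissible* if each $\{w_n\}\in\mathcal C$ has the following properties:

- (A1) $\lim_{\mathcal U}\big(d(w_n,E)-d(T^nw_n,E)\big)=0$ for every nonempty $E\subset X$ with $T(E)\subset E$;
- (A2) $\{h_{q,t}(w_n)\}\in\mathcal C$ for all $q\in F$ and $t\in[0,1]$.

A *Banach limit* is a positive, shift-invariant linear functional $\mu$ on $\ell^\infty$ with $\mu(1)=1$. It determines the free filter $\mathcal F_\mu=\{N\subset\mathbb N:\mu(1_N)=1\}$. Limits and upper limits along $\mathcal F_\mu$ are unchanged by a shift of the index. They can be tested along all ultrafilters containing $\mathcal F_\mu$. A bounded nonnegative sequence tends to $0$ along $\mathcal F_\mu$ if and only if $\mu$ vanishes on it.

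For bounded $\{a_n\}$, the positive and negative parts of $a_{n+1}-a_n$ have the same $\mu$-value. Therefore

$$\limsup_{\mathcal F_\mu}(a_{n+1}-a_n)\le0\quad\Longrightarrow\quad\lim_{\mathcal F_\mu}(a_{n+1}-a_n)=0.\tag{2.6}$$

**Lemma 2.6.** *The following families are $\mathcal U$-admissible:*

1. *the bounded sequences with $\lim_{\mathcal U}d(w_n,T^nw_n)=0$;*
2. *the bounded sequences with $\lim_{\mathcal F_\mu}d(w_{n+1},T^nw_n)=0$, provided that $\mathcal U\supset\mathcal F_\mu$.*

*Proof.* In case 1, (A1) is immediate. In case 2, put $a_n=d(w_n,E)$. Then $d(T^nw_n,E)\le k_na_n$, and $a_{n+1}-d(T^nw_n,E)\to0$ along $\mathcal F_\mu$. So (2.6) applies and gives (A1), even along $\mathcal F_\mu$.

Let $h=h_{q,t}$. By (A1) with $E=\{q\}$ and by (2.5), we have $d(T^nh(w_n),h(T^nw_n))\to0$, along $\mathcal U$ in case 1 and along $\mathcal F_\mu$ in case 2. Since $h$ is nonexpansive, (A2) follows. ∎

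**Theorem 2.7** (Demiclosedness principle). *Let $T$ be asymptotically nonexpansive and asymptotically regular, with $F\neq\emptyset$. If $\{w_n\}$ belongs to a $\mathcal U$-admissible family, then $\pi[w_n]\in F$.*

*Proof.* Put $\xi=[w_n]$, $w=\pi\xi$, $q_j=P_FT^jw$ and $\rho_j=d(T^jw,F)$.

(I) *The sequence $\{q_j\}$ converges.* Since $\rho_{i+j}\le d(T^{i+j}w,q_j)\le k_i\rho_j$, we have $\rho_j\to\rho:=\inf_j\rho_j$. By (2.3),
$$d^2(q_{i+j},q_j)\le k_i^2\rho_j^2-\rho_{i+j}^2.$$
Hence $\limsup_id^2(q_i,q_j)\le\rho_j^2-\rho^2$, and $\{q_j\}$ is a Cauchy sequence. Let $q\in F$ be its limit.

We show that $w=q$. Suppose not. Then $D_0:=d(\xi,w)<D:=d(\xi,q)$. Apply Lemma 2.4 to $\widehat F\subset\widehat X$. It gives $t\in(0,1)$ for which

$$\eta=(1-t)q\oplus t\xi,\qquad a=P_{\widehat F}\eta,\qquad r=d(\eta,a),\qquad b=d(a,q)$$

satisfy $r^2+b^2>t^2D_0^2$. Fix $\sigma\in(0,1)$ so small that

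$$Q:=(1-\sigma)r^2+\sigma t^2D_0^2-\sigma(1-\sigma)b^2<r^2.\tag{2.7}$$

(II) *The orbit of $\eta$ comes closer than $r$ to approximate fixed points.* Put

$$c_j=(1-t)q_j\oplus tT^jw\in X,\qquad m_j=(1-\sigma)a\oplus\sigma c_j\in\widehat X.$$

The orbit $\{T^jw\}$ is bounded, and it is an approximate fixed point sequence because $T$ is asymptotically regular at $w$. Two applications of Lemma 2.3(4) give $d(m_j,\widehat Tm_j)\to0$.

By (A1) with $E=\{q\}$,
$$D=\lim_{\mathcal U}d(T^nw_n,q)\le\lim_{\mathcal U}k_{n-j}d(T^jw_n,q)=d(\widehat T^j\xi,q).$$
So (2.5) yields
$$d^2\big(\widehat T^j\eta,(1-t)q\oplus t\widehat T^j\xi\big)\le t(1-t)(k_j^2-1)D^2\to0.$$
Together with (2.2), $q_j\to q$ and $d(\widehat T^j\xi,T^jw)\le k_jD_0$, this gives
$$\limsup_jd(\widehat T^j\eta,c_j)\le tD_0.$$

We also have $d(\widehat T^j\eta,a)\le k_jr$. By Lemma 2.3(3), $P_{\widehat F}c_j=P_Fc_j=q_j$, so (2.3) gives $d(a,c_j)\ge d(a,q_j)\to b$. Inserting these three estimates into (2.1), we get

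$$\limsup_jd^2(\widehat T^j\eta,m_j)\le Q.$$

In particular $Q\geq0$, and by (2.7) we may fix $r'$ with $\sqrt Q<r'<r$.

(III) *The same is true of $\eta$ itself.* Write $\eta=[w'_n]$ with $w'_n=h_{q,t}(w_n)$. By (A2), this sequence satisfies (A1). For $i\ge1$, let

$$E_i=\{x\in X:d(T^lx,T^{l+1}x)\le1/i\ \text{ for all }l\ge0\}.$$

Then $T(E_i)\subset E_i$. Moreover, $E_i$ contains every $x$ with $d(x,Tx)\le1/(iL)$, where $L=\sup_nk_n$.

By (II), there is $j$ with $d(\widehat T^j\eta,m_j)<r'$ and $d(m_j,\widehat Tm_j)<1/(iL)$. The terms of a sequence representing $m_j$ then lie in $E_i$ for $\mathcal U$-almost all $n$. Hence

$$\lim_{\mathcal U}d(w'_n,E_i)=\lim_{\mathcal U}d(T^nw'_n,E_i)\le\lim_{\mathcal U}k_{n-j}d(T^jw'_n,E_i)<r'.$$

This holds for every $i$. Let $i(n)$ be the largest $i\le n$ with $d(w'_n,E_i)<r'$. It is defined for $\mathcal U$-almost all $n$ and tends to infinity along $\mathcal U$. Choose $a'_n\in E_{i(n)}$ with $d(w'_n,a'_n)<r'$, and put $a'_n=q$ where $i(n)$ is undefined. Then $[a'_n]\in\widehat F$ and
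$$d(\eta,[a'_n])\le r'<r=d(\eta,\widehat F),$$
a contradiction. ∎

**Lemma 2.8.** *Let $u\in X$ and $p=P_\Gamma u$. Let $\{w_n\}$ be bounded, with $\lim_{\mathcal U}d(w_n,Jw_n)=0$. Suppose that either*

1. *$\lim_{\mathcal U}d(w_n,Tw_n)=0$, or*
2. *$T$ is asymptotically regular and $\{w_n\}$ belongs to a $\mathcal U$-admissible family.*

*Then $\lim_{\mathcal U}\langle\overrightarrow{pu},\overrightarrow{pw_n}\rangle\le0$.*

*Proof.* Let $\xi=[w_n]$ and $\eta\in[p,\xi]$. Lemma 2.3(2)–(3), applied to $J$, gives $\pi\eta\in\operatorname{Fix}(J)$. Also $\pi\eta\in F$: in case 1 by the same lemma, and in case 2 by (A2) and Theorem 2.7. Therefore
$$d(u,\eta)\ge d(u,\pi\eta)\ge d(u,p).$$
So $p$ is the projection of $u$ onto $[p,\xi]$. By (2.3), $d^2(u,\xi)\ge d^2(u,p)+d^2(p,\xi)$, which is the assertion. ∎

## 3 The main results

**Theorem 3.1.** *Let $X$ be a Hadamard space and let $T:X\to X$ be asymptotically nonexpansive with constants $k_n$. Let $A:X\to2^{X^*}$ be a monotone operator satisfying the range condition, let $\lambda>0$, and let $f:X\to X$ be a contraction with coefficient $\gamma\in[0,1)$. Assume that $\Gamma=\operatorname{Fix}(T)\cap A^{-1}(0)\neq\emptyset$. Let $\alpha_n\in(0,1)$ and $\beta_n\in[0,1]$, and assume that*

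- (C1) *$\alpha_n\to0$;*
- (C2) *$\sum\alpha_n=\infty$;*
- (C3) *$\limsup(k_n-1)/\alpha_n<1-\gamma$.*

*Suppose that at least one of the following holds:*

- (a) *$T$ is asymptotically regular and $\{\alpha_n\}$ satisfies* (R);
- (b) *$T$ is asymptotically regular and $\limsup\beta_n<1$;*
- (c) *$T$ is uniformly asymptotically regular on bounded sets;*
- (d) *$\alpha_n=o\big(\beta_n\min\{1-\beta_n,1-\beta_{n+1}\}\big)$.*

*Then, for all large $n$, (1.2) determines $x_{n+1}$ uniquely from $x_n$. Every sequence satisfying (1.2) for all large $n$ converges strongly to the unique $x^*\in\Gamma$ such that*

$$\langle\overrightarrow{x^*f(x^*)},\overrightarrow{qx^*}\rangle\ge0,\quad\forall q\in\Gamma.\tag{3.1}$$

*In case* (d), *condition* (C2) *may be weakened to $\sum\alpha_n/\beta_n=\infty$, the sum being taken over large $n$.*

*Proof.* By (2.3), inequality (3.1) says that $x^*=P_\Gamma f(x^*)$. The contraction $P_\Gamma f$ has exactly one fixed point, which we denote by $p$. Put $u=f(p)$, $J=J_\lambda$ and

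$$g(x)=\langle\overrightarrow{pu},\overrightarrow{px}\rangle,\qquad z_n=\beta_ny_n\oplus(1-\beta_n)y_{n+1},\qquad v_n=T^nz_n.$$

The function $g$ is Lipschitz. Choose $c\in[0,1-\gamma)$ with $k_n\le1+c\alpha_n$ for large $n$, and put $\kappa=1-\gamma-c>0$. Throughout the proof, $n$ is taken sufficiently large.

(I) *The sequence is well defined and bounded.*

As a function of $x_{n+1}$, the right-hand side of (1.2) has Lipschitz constant at most
$$(1-\alpha_n)k_n\le1-(1-c)\alpha_n<1.$$
So it has a unique fixed point. If $d(x_{n+1},p)\ge d(x_n,p)$, then (2.2) gives

$$d(x_{n+1},p)\le\alpha_nd(u,p)+(1-\kappa\alpha_n)d(x_{n+1},p).$$

Thus $d(x_{n+1},p)\le\max\{d(x_n,p),d(u,p)/\kappa\}$ in all cases. The sequences $\{x_n\}$, $\{y_n\}$, $\{z_n\}$, $\{v_n\}$ and $\{f(y_n)\}$ are therefore bounded, and

$$d(x_{n+1},v_n)=O(\alpha_n).\tag{3.2}$$

(II) *A one-step inequality.*

Put $s_n=d^2(y_n,p)$, $\Delta_n=s_{n+1}-s_n$ and

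$$D_n=d^2(x_{n+1},y_{n+1})+\beta_n(1-\beta_n)d^2(y_n,y_{n+1}).$$

It suffices to prove that $s_n\to0$. Indeed, this gives $z_n\to p$ and $v_n\to p$, and then $x_n\to p$ by (3.2).

By (2.1),

$$d^2(x_{n+1},p)\le\alpha_n^2d^2(f(y_n),p)+(1-\alpha_n)^2k_n^2d^2(z_n,p)+2\alpha_n(1-\alpha_n)\langle\overrightarrow{pf(y_n)},\overrightarrow{pv_n}\rangle.$$

The Cauchy–Schwarz inequality and (3.2) give

$$\langle\overrightarrow{pf(y_n)},\overrightarrow{pv_n}\rangle\le g(v_n)+\gamma k_nd(y_n,p)d(z_n,p)\le g(x_{n+1})+\tfrac\gamma2\big(s_n+d^2(z_n,p)\big)+O(\alpha_n).$$

Let $\omega_n=1-(2\kappa+\gamma)\alpha_n\in[\frac12,1]$. Using (2.4), we obtain, for some constant $M>0$,

$$s_{n+1}+d^2(x_{n+1},y_{n+1})\le\omega_nd^2(z_n,p)+\gamma\alpha_ns_n+2\alpha_nG_n,\qquad G_n:=g(x_{n+1})+M\alpha_n.$$

Now substitute $s_n=s_{n+1}-\Delta_n$ and the following consequence of (2.1):
$$d^2(z_n,p)\le s_{n+1}-\beta_n\Delta_n-\beta_n(1-\beta_n)d^2(y_n,y_{n+1}).$$
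With $b_n=\omega_n\beta_n+\gamma\alpha_n$, the result is

$$b_n\Delta_n+\tfrac12D_n\le2\alpha_n(G_n-\kappa s_{n+1}),\qquad\tfrac12\beta_n\le b_n\le\alpha_n+\beta_n\le2.\tag{3.3}$$

The sequence $\{G_n\}$ is bounded.

(III) *Descent estimates, and convergence in cases* (b) *and* (c).

Assume (a), (b) or (c), so that $T$ is asymptotically regular. We claim that, for every ultrafilter $\mathcal U$,

$$\lim_{\mathcal U}D_n=0\ \text{ and }\ \lim_{\mathcal U}\beta_n<1\quad\Longrightarrow\quad\lim_{\mathcal U}G_n\le0.\tag{3.4}$$

Indeed, $d(x_{n+1},Jx_{n+1})\to0$ and $d^2(z_n,y_{n+1})\le D_n/(1-\beta_n)\to0$ along $\mathcal U$. By (3.2), $\lim_{\mathcal U}d(x_{n+1},T^nx_{n+1})=0$. Now apply Lemmas 2.6(1) and 2.8(2) to $w_n=x_{n+1}$.

In case (c), the hypothesis on $\beta_n$ in (3.4) is unnecessary. There $d(v_n,Tv_n)\to0$, so $d(x_{n+1},Tx_{n+1})\to0$ by (3.2), and Lemma 2.8(1) applies.

Fix $\delta>0$ and $\theta<1$; in case (c) we also allow $\theta=1$. We claim that, for all large $n$,

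$$\beta_n\le\theta\ \text{ and }\ s_{n+1}\ge\delta\quad\Longrightarrow\quad\Delta_n\le-\tfrac12\kappa\delta\alpha_n.\tag{3.5}$$

Otherwise, choose $\mathcal U$ containing the infinite set of exceptional indices. On that set $b_n\Delta_n\ge-\kappa\delta\alpha_n$. So (3.3) gives $D_n=O(\alpha_n)$ and $G_n\ge\kappa\delta/2$ there, contradicting (3.4).

In cases (b) and (c), we may choose $\theta$ so that $\beta_n\le\theta$ for all large $n$. By (C2) and (3.5), $s_n<\delta$ for infinitely many $n$. By (3.5) again, this inequality persists once it holds at a large index. Hence $s_n\to0$.

(IV) *Convergence in case* (a).

Suppose that $\limsup s_n>2\delta>0$. There is $C>0$ such that, for large $n$,

$$s_{n+1}\ge\delta\quad\Longrightarrow\quad\Delta_n\le C\alpha_n.\tag{3.6}$$

For $\beta_n\le\frac12$ this follows from (3.5). For $\beta_n>\frac12$ it follows from (3.3), since then $b_n\ge\frac14$.

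We next choose integer intervals $I_j=[l_j,m_j)$ with $l_j\to\infty$ such that, with $S_j=\sum_{n\in I_j}\alpha_n$,

$$\inf_jS_j>0,\qquad s_{n+1}\ge\delta\ \ (n\in I_j),\qquad\liminf_j\frac1{S_j}\sum_{n\in I_j}\Delta_n\ge0.\tag{3.7}$$

If $s_n\ge\delta$ eventually, take intervals with $S_j\to\infty$; the sums of the $\Delta_n$ telescope and are bounded. Otherwise take $l_j<m_j$ with $s_{l_j}<\delta$, $s_{m_j}>2\delta$ and $s_n\ge\delta$ for $l_j<n\le m_j$. Then $\delta<\sum_{I_j}\Delta_n\le CS_j$ by (3.6). In both cases (3.7) holds.

For every $\varepsilon>0$,

$$\sum_{n\in I_j}|\alpha_{n+1}-\alpha_n|\le\alpha_{l_j}+2\varepsilon S_j+2\sum_{n\ge l_j}\big(\alpha_{n+1}-(1+\varepsilon)\alpha_n\big)^+.$$

By (C1), (R) and (3.7), the left-hand side is $o(S_j)$. Fix an ultrafilter $\mathcal V$ and define, for bounded $a=\{a_n\}$,

$$\mu(a)=\lim_{j\to\mathcal V}\frac1{S_j}\sum_{n\in I_j}\alpha_na_n.$$

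Summation by parts shows that $\mu$ is shift-invariant, so it is a Banach limit. Let $\mathcal F=\mathcal F_\mu$. Since $\bigcup_jI_j\in\mathcal F$, the set $\{n:s_{n+1}\ge\delta\}$ belongs to $\mathcal F$. From (3.6) and (2.6) we get $\lim_{\mathcal F}\Delta_n=0$. Then (3.3) gives $\lim_{\mathcal F}D_n=0$.

We show that

$$\lim_{\mathcal F}d(z_n,y_n)=0.\tag{3.8}$$

Let $\mathcal U\supset\mathcal F$ be an ultrafilter. Since $\beta_nd^2(z_n,y_n)\le D_n$, the limit along $\mathcal U$ is zero if $\lim_{\mathcal U}\beta_n>0$. If $\lim_{\mathcal U}\beta_n=0$, then (3.3) and (3.4) give, for $\mathcal U$-almost all $n$,

$$\kappa\delta\alpha_n+\tfrac12D_n\le(\alpha_n+\beta_n)|\Delta_n|.$$

As $|\Delta_n|\le\kappa\delta/2$ for $\mathcal U$-almost all $n$, it follows for these $n$ that $\beta_n>0$ and $D_n\le2\beta_n|\Delta_n|$. Hence $d^2(z_n,y_n)\le2|\Delta_n|\to0$ along $\mathcal U$. This proves (3.8).

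By (3.2), (3.8) and $\lim_{\mathcal F}D_n=0$,

$$\lim_{\mathcal F}d(y_{n+1},T^ny_n)=0.$$

Also $d(y_{n+1},Jy_{n+1})\le d(x_{n+1},y_{n+1})$, so $\lim_{\mathcal F}d(y_n,Jy_n)=0$ by shift invariance. Apply Lemmas 2.6(2) and 2.8(2) along each $\mathcal U\supset\mathcal F$. They give $\limsup_{\mathcal F}g(y_n)\le0$. Shifting the index once more and using $\lim_{\mathcal F}d(x_{n+1},y_{n+1})=0$, we obtain $\limsup_{\mathcal F}G_n\le0$.

By (3.3), the set $N=\{n:\Delta_n\le-\frac12\kappa\delta\alpha_n\}$ therefore belongs to $\mathcal F$. Using (3.6) on $I_j\setminus N$, we conclude that

$$\liminf_j\frac1{S_j}\sum_{n\in I_j}\Delta_n\le-\tfrac12\kappa\delta\,\mu(1_N)+C\mu(1_{\mathbb N\setminus N})=-\tfrac12\kappa\delta.$$

This contradicts (3.7). Hence $s_n\to0$.

(V) *Convergence in case* (d).

Here $0<\beta_n<1$ and $b_n\le2\beta_n$ for large $n$. Put

$$\tau_n=\frac{2\alpha_n}{b_n}\in\Big[\frac{\alpha_n}{\beta_n},\frac{4\alpha_n}{\beta_n}\Big],\qquad e_n=d^2(x_{n+1},y_{n+1})+d^2(y_n,y_{n+1}).$$

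Then $\sum\tau_n=\infty$ and $\tau_{n-1}+\tau_n=o(1-\beta_n)$. Dividing (3.3) by $b_n$ gives

$$\Delta_n+\tfrac14(1-\beta_n)e_n\le\tau_n(G_n-\kappa s_{n+1}).\tag{3.9}$$

Fix $\varepsilon>0$. We claim that there is $K>0$ such that

$$G_n\le\varepsilon+K(e_n+e_{n+1}),\quad\forall n\ge K.\tag{3.10}$$

If not, there is an ultrafilter $\mathcal U$ along which $e_n+e_{n+1}\to0$ and $\lim G_n\ge\varepsilon$. Along $\mathcal U$, the mutual distances of $y_n,y_{n+1},y_{n+2},z_n,z_{n+1},x_{n+1},x_{n+2}$ tend to zero. Put $w_n=x_{n+1}$. By (3.2) at the indices $n$ and $n+1$, both $d(w_n,T^nw_n)$ and $d(w_n,T^{n+1}w_n)$ tend to zero along $\mathcal U$. Therefore

$$d(w_n,Tw_n)\le d(w_n,T^{n+1}w_n)+k_1d(T^nw_n,w_n)\to0$$

along $\mathcal U$. Since also $\lim_{\mathcal U}d(w_n,Jw_n)=0$, Lemma 2.8(1) gives $\lim_{\mathcal U}G_n\le0$. This contradiction proves (3.10).

Let $V_n=s_n-K\tau_{n-1}e_n$. Then $V_n\le s_n$ and $s_n-V_n\to0$. By (3.9) and (3.10), for large $n$,

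$$V_{n+1}-V_n\le\tau_n(\varepsilon-\kappa s_{n+1})+\Big(K\tau_{n-1}+K\tau_n-\tfrac14(1-\beta_n)\Big)e_n\le\tau_n(\varepsilon-\kappa V_{n+1}).$$

Thus $V_{n+1}\le V_n-\varepsilon\tau_n$ whenever $V_{n+1}\ge2\varepsilon/\kappa$. As $\{V_n\}$ is bounded and $\sum\tau_n=\infty$, we have $V_n<2\varepsilon/\kappa$ eventually. Since $\varepsilon$ is arbitrary, $s_n\to0$. ∎

If $\beta_n$ stays away from $1$, case (d) gives an exact criterion.

**Corollary 3.2.** *Let $\alpha_n,\beta_n\in(0,1)$ with $\limsup\beta_n<1$. The following are equivalent.*

1. *For all $X,T,A,\lambda,f$ as in Theorem 3.1 with $\Gamma\ne\emptyset$ and* (C3), *with no asymptotic regularity assumed, every sequence satisfying (1.2) for all large $n$ converges to $x^*$.*
2. *$\alpha_n/\beta_n\to0$ and $\sum\alpha_n/\beta_n=\infty$.*

*Proof.* Case (d) shows that 2 implies 1. For the converse, take $X=\mathbb C$ and $A=0$, so that $J$ is the identity.

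Suppose that $\beta_n\le C\alpha_n$ on an infinite set $N$. For each $m$, the set
$$\bigcup_{n\in N,\ n\ge m}\{\zeta:|\zeta^n-1|<\alpha_n\}$$
is open and dense in the unit circle. By Baire's theorem, some $\zeta\ne1$ on the circle lies in all these sets. Take $Tx=\zeta x$ and $f\equiv1$, so that $x^*=0$. Equation (1.2) gives

$$\alpha_n\le\max\{|x_n|,|x_{n+1}|\}\big(\alpha_n+2\beta_n+|\zeta^n-1|\big),$$

which is incompatible with $x_n\to0$. Hence $\alpha_n/\beta_n\to0$.

Now take $T=I$, $f\equiv0$ and $x_1=1$. Then $x^*=0$ and
$$x_{n+1}=\Big(1+\frac{\alpha_n}{(1-\alpha_n)\beta_n}\Big)^{-1}x_n.$$
Convergence to $0$ forces $\sum\alpha_n/\beta_n=\infty$. ∎

We do not obtain an exact criterion when $\limsup\beta_n=1$. The next example shows that the order of magnitude in (d) is also correct at this end.

**Example 3.3.** Assume (C1), (C2) and $1-\beta_n=O(\alpha_n)$. Take $X=\mathbb C$, $A=0$, $f\equiv1$ and $Tx=\zeta x$ with $\zeta=e^{2\pi i/3}$. If $x_n\to x^*=0$, then (1.2) becomes $x_{n+1}=\zeta^nx_n+\alpha_n(1+o(1))$.

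Put $W_n=e^{\pi i/3}\zeta^{-n(n-1)/2}x_n$. Since $n(n+1)/2\equiv0$ or $1\pmod3$, we get
$$\operatorname{Re}(W_{n+1}-W_n)=\big(\tfrac12+o(1)\big)\alpha_n.$$
So $|x_n|=|W_n|\to\infty$, a contradiction. Hence $\{x_n\}$ does not converge to $x^*$.

The last two examples use a closed subspace $V$ of a Hilbert space and its normal cone operator: $Ax=V^\perp$ for $x\in V$, and $Ax=\emptyset$ otherwise. Then $J=P_V$.

**Example 3.4** (The constant in (C3) is optimal). *For every $\gamma\in[0,1)$ there are data satisfying* (C1), (C2) *and all of* (a)–(d), *with $\Gamma=\{0\}$ and $(k_n-1)/\alpha_n\to1-\gamma$, for which $\{x_n\}$ is unbounded.*

For $0\le\nu\le\frac12$, let
$$B_\nu=\begin{pmatrix}\nu&1\\-1&-1\end{pmatrix}.$$
Its symmetric part is $\operatorname{diag}(\nu,-1)$, so $\|e^{tB_\nu}\|\le e^{\nu t}$ for $t\geq0$. Its trace is negative and its determinant is positive. By compactness, $\|e^{tB_\nu}\|\le C_0e^{-c_0t}$ with $C_0,c_0>0$ independent of $\nu$. Fix $t_0\ge1$ with $C_0e^{-c_0t_0}\le1$.

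Choose strictly decreasing sequences $\nu_j\to0$ and $c_j\to1-\gamma$, with $\nu_1t_0<(1-\gamma)/2$. Integers $1=N_0<N_1<\cdots$ will be chosen below. Put $h_j=t_0/N_j$. On the Hilbert sum $X=\bigoplus_{j\ge1}\mathbb R^2$, define

$$T=\bigoplus_je^{h_jB_{\nu_j}},\qquad f=\gamma I,\qquad\beta_n=\tfrac12.$$

For $N_{j-1}\le n<N_j$, set
$$k_n=e^{\nu_jh_jn},\qquad\alpha_n=\nu_jh_jn/c_j.$$

For such $n$, the blocks of $T^n$ with index below $j$ have norm at most $1$, and the others have norm at most $k_n$. Moreover, $k_n<2$, $\alpha_n<\frac12$, $\alpha_n\to0$ and $(k_n-1)/\alpha_n\to1-\gamma$. In particular, (1.2) is uniquely solvable for every $n$. We have $\operatorname{Fix}(T)=\{0\}$ and
$$\|T^{n+1}-T^n\|=O\Big(\sup_{h>0}he^{-c_0nh}\Big)\to0.$$

Let $u_j$ be the vector $(1,0)$ in block $j$, and let $V$ be the closed span of the $u_j$. Denote the upper left entry of $e^{tB_{\nu_j}}$ by $\rho_j(t)=1+\nu_jt+O(t^2)$. Step $n$ of (1.2) multiplies the $u_j$-coordinate of $y_n$ by

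$$m_{n,j}=\frac{\gamma\alpha_n+\frac12(1-\alpha_n)\rho_j(nh_j)}{1-\frac12(1-\alpha_n)\rho_j(nh_j)}.$$

Since $c_j>1-\gamma$, there are $t_j\in(0,t_0)$ and $\delta_j>0$, independent of $N_1,N_2,\dots$, such that for $0\le t\le t_j$,

$$\rho_j(t)\ge1,\qquad\gamma\frac{\nu_jt}{c_j}+\Big(1-\frac{\nu_jt}{c_j}\Big)\rho_j(t)-1\ge\delta_jt.$$

Suppose that $N_{j-1}h_j\le t_j$. Then $m_{n,j}\ge\frac14$ for $n<N_{j-1}$, and $m_{n,j}\ge1+\delta_jnh_j$ for $N_{j-1}\le n\le t_j/h_j$. Hence

$$\prod_{n\le t_j/h_j}m_{n,j}\ge4^{-N_{j-1}}\delta_j\sum_{N_{j-1}\le n\le t_j/h_j}nh_j,$$

and the right-hand side tends to infinity as $N_j\to\infty$.

Choose $N_j$ recursively, so large that this product exceeds $4^j$, that $\sum_{N_{j-1}\le n<N_j}\alpha_n\ge1$, and that $\nu_jh_j/c_j$ decreases in $j$. Then (C2) holds, and $\alpha_{n+1}/\alpha_n\le1+1/n$ gives (R). For $x_1=\sum_j2^{-j}u_j$, the sequence $\{y_n\}$ is unbounded, and hence so is $\{x_n\}$.

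**Example 3.5** (Condition (R) cannot be omitted from (a)). *There are data satisfying* (C1)–(C3), *with $\beta_n=1$ and $T$ nonexpansive and asymptotically regular, for which $\{x_n\}$ does not converge to $x^*$.*

We use the classical fact that many successive projections can turn a vector through a right angle with little loss of norm; compare [26].

Consider the random walk on $\mathbb Z$ that moves from $i$ to $i+1$, except at the sites $4,4^2,4^3,\dots$, where it moves to $i+1$ or $i+2$ with equal probability. Let $P$ be its transition matrix. On $X=\ell^2(\mathbb Z)$, with unit vectors $\mathbf e_i$, define

$$(Tx)_l=\Big(\sum_iP(i,l)x_i^2\Big)^{1/2}.$$

This mapping is positively homogeneous and preserves norms. It is nonexpansive by the triangle inequality in $\ell^2$. The walk has no invariant probability measure, so $\operatorname{Fix}(T)=\{0\}$. For $n\geq1$,

$$\|T^nx-T^{n+1}x\|^2\le\sum_ix_i^2\,\|P^n(i,\cdot)-P^{n+1}(i,\cdot)\|_1.$$

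For fixed $i$, the last norm is nonincreasing in $n$. At time $n=2\cdot4^m-i$, with $m$ large, the two laws are consecutive translates of a symmetric binomial law, whose number of trials tends to infinity with $m$. So this norm tends to zero, and $T$ is asymptotically regular by dominated convergence.

Choose integers $L_i\ge2$ with $\prod_i\cos^{L_i}(\pi/(2L_i))\ge\frac12$. Choose $n_1=1$ and $n_{i+1}>(n_i+L_i)^2+1$. For $n_i\le n<n_{i+1}$, put

$$a_n=\sum_{m=n_i}^{n-1}m,\qquad a'_n=\sum_{m=n}^{n_{i+1}-1}m,\qquad\theta_n=\frac\pi2\min\Big\{1,\frac{n-n_i}{L_i}\Big\},$$

$$u_n=\cos\theta_n\,T^{a_n}\mathbf e_0+\sin\theta_n\,\mathbf e_{-a'_n}.$$

For $a\ge1$, the vector $T^a\mathbf e_0$ is supported in $[a,a+\log_4(2a)]$. Also $2a_n\le n^2<4^n$ and $a_{n+1}-a_n=n$ within each block of indices. Together with the growth of $n_i$, this shows that the vectors

$$\mathbf e_0,\qquad T^{a_n}\mathbf e_0\ \ (n_i<n\le n_i+L_i),\qquad\mathbf e_{-a'_n}\ \ (n_i<n<n_{i+1}),\qquad i\ge1,$$

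have pairwise disjoint supports. Let $V$ be the closed span of the $u_n$. Then $u_{n_i}=\mathbf e_0$, and

$$P_VT^nu_n=\begin{cases}\cos(\theta_{n+1}-\theta_n)\,u_{n+1},&n_i\le n<n_{i+1}-1,\\ \mathbf e_0=u_{n+1},&n=n_{i+1}-1.\end{cases}$$

Take $f\equiv\mathbf e_0$, $x_1=\mathbf e_0$ and $\beta_n=1$. First use the weights $\bar\alpha_n=1/(i+1)$ for $n=n_{i+1}-1$, and $\bar\alpha_n=0$ otherwise. By induction, the resulting iterates satisfy $P_V\bar x_n=r_nu_n$ with $\frac12\le r_n\le1$, because the steps with $\bar\alpha_n>0$ do not decrease $r_n$.

Now put $\alpha_n=\bar\alpha_n+2^{-n-4}$. Conditions (C1)–(C3) hold with $k_n=1$. All iterates lie in the unit ball, so nonexpansiveness gives
$$\|x_n-\bar x_n\|\le2\sum_m2^{-m-4}=\tfrac18.$$
Thus $\|x_n\|\ge\frac38$ for all $n$, whereas $x^*=0$.

This example also shows that the pointwise and uniform readings of (v) lead to different theorems: case (c) needs no variation condition, while case (a) does.
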